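# Exact Significance Tests from a Single Neural Network Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a significance test for the feature variables of a neural network that is exact at every sample size and needs one fit for all variables together. The architecture, the training method and the regression function are arbitrary, and no data are held out. The feature law is either known, or Gaussian with unknown mean and covariance. Under the null, the gradient statistic is distributed as a ratio of weighted sums of chi-square variables, with weights read off the fitted network. We also determine what refitting can add when the features are Gaussian and their number is proportional to the sample size. In a multi-index model, any test that outperforms a studentized form of ours can be converted into a strictly better predictor. In a single-index model, every test is asymptotically matched by a single-fit test that uses an arbitrarily small fraction of additional data. Both conversions take polynomial time.

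## 1. Introduction

A fitted Gaussian linear model comes with a table of $t$-tests. These tests are exact, they are all computed from one fit, and their power cannot be improved. Users of neural networks would like the same table.

Horel and Giesecke (2020) proposed to build it from the mean squared partial derivatives of the fitted network. For a single-layer sieve estimator, and under a high-level condition on that estimator, they derive a limit law that is a ratio of weighted chi-square sums. The law has an unknown scale, which they estimate heuristically by adding noise variables to the inputs. In their simulation, two implementations of the 5% test have sizes 0.35 and 0. Their work leaves two questions. Can one fit of an ordinarily trained network yield valid tests for all variables? If so, how much power is lost by not refitting?

This paper addresses both. We transform the features into Gaussian coordinates, append one or more noise variables, and apply a random rotation that is hidden from the training procedure. If a variable is irrelevant, nothing in the training data distinguishes its direction from any combination of that direction and the noise directions. This symmetry gives the exact conditional law of the gradient statistic. The law has the ratio form proposed by Horel and Giesecke, but it has finitely many terms and no unknown constant.

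The resulting test has three properties.

First, its level holds for any depth, width, optimizer, stopping rule and tuning procedure, whether or not training succeeds.

Second, it adapts to the accuracy of the network. It detects every variable whose derivative exceeds a constant multiple of the network's gradient error, and that error need not be known.

Third, it is efficient in high dimensions. Its local power is an explicit function of the overlap between the learned and the true first layer. Conversely, we show how to extract learned directions from an arbitrary test, treated as a black box. A test can beat the power formula only if those directions improve on the network's. The comparison is sharp in the constant, and it applies both to all tests and to polynomial-time tests.

The method has two costs. It needs information about the feature law, and some assumption of this kind is unavoidable when the regression function is unrestricted (Shah and Peters, 2020). The rotation also hides the coordinate axes, so training cannot exploit sparsity. Accordingly, our efficiency results concern the worst case over the orientation of the true first layer.

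Section 2 defines the test. Section 3 derives its finite-sample properties, and Section 4 studies consistency, power and efficiency. Section 5 concludes. The proofs are in the appendix.

### 1.1 Related Literature

Asymptotic tests for sieve networks have also been developed by Shen et al. (2022) and Fallahgoul et al. (2024). Mandel and Barnett (2024) calibrate gradient statistics by refitting on permuted data. Dai et al. (2024) and Lundborg et al. (2024) split the sample and fit reduced models for each variable. They need convergence rates rather than knowledge of the feature law. Giesecke et al. (2025) avoid refitting by testing, on held-out data, whether a fitted model benefits from a variable.

When the feature law is known, the conditional randomization test of Candès et al. (2018) is exact, but it refits for every variable and every resample. Distillation reduces this to one fit per variable (Liu et al., 2022). The holdout version fits once but cannot train on the data used for testing (Tansey et al., 2022). Knockoffs fit once on all the data. With $\kappa$ knockoff copies of each of $d$ variables, they add $\kappa d$ inputs and give $p$-values no smaller than $1/(\kappa+1)$ (Gimenez and Zou, 2019). For Gaussian features, our test gives continuous exact $p$-values with one added input in total. Our use of latent variables and of conditioning on sufficient statistics follows Sesia et al. (2019) and Huang and Janson (2020).

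Noise variables have long served as benchmarks (Stoppiglia et al., 2003), and rotation tests are classical in linear models (Langsrud, 2005). Zhao et al. (2022) use rotation invariance to describe the logistic maximum likelihood estimator, and our power calculation uses their type of decomposition. The closest work on networks is Sawaya (2025), who uses the invariance of gradient descent to prove asymptotic normality of gradient scores in multi-index models. Our null law is non-asymptotic and requires no model for the response.

Katsevich and Ramdas (2022) find the best randomization test against a fully specified alternative. Wang and Janson (2022) compute the high-dimensional power of particular tests in linear models. Our bounds cover all tests, with the first layer unknown. Conversions of tests into learners, with polynomial losses in sample size, are due to Vadhan (2017) and Kothari and Livni (2018). To avoid such losses we use gradients of a smoothed function on Gaussian space, a device of De et al. (2019), and a sequential change of measure in the spirit of Marton (1986).

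## 2. Model, Hypotheses, and Test Statistic

We observe $n$ independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has law $P$. For each variable $j$ we test
$$H_j:\quad Y \text{ is independent of } X_j \text{ given } X_{-j}.$$
Suppose that $Y=f_0(X)+\epsilon$ with $\epsilon$ independent of $X$, that $f_0$ is continuously differentiable, and that $P$ has a positive density on a cube. Then $H_j$ is the hypothesis $\lambda_j=\mathbb E[(\partial_jf_0(X))^2]=0$ of Horel and Giesecke. The validity of our test does not require this regression model.

**Definition 1.** A *Gaussian representation* of $P$ consists of a random vector $U$, an independent $G\sim N(0,I_d)$, a measurable map $\Xi$ with $\Xi(U,G)\sim P$, and unit vectors $a_1,\dots,a_d$ such that
$$\Xi_{-j}(u,z+ta_j)=\Xi_{-j}(u,z)\quad\text{for all }u,z,t,j. \tag{1}$$

Thus moving $G$ along $a_j$ changes only the $j$th feature. The vectors $a_j$ need not be orthogonal.

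**Proposition 2 (Existence of representations).** *The law $P$ has a Gaussian representation if it has a nondegenerate Gaussian copula, with arbitrary marginals, or if it has a Lebesgue density that is continuous almost everywhere.*

For $P=N(0,\Sigma)$ there is no $U$, and we take $G=\Sigma^{-1/2}X$ and $a_j\propto\Sigma^{-1/2}e_j$.

Fix a representation and a number $m\ge1$ of noise variables, and put $D=d+m$. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^D$. The procedure has three steps.

1. For each $i$, draw $(U_i,G_i)$ from the law of $(U,G)$ given $\Xi(U,G)=X_i$, without using the responses. Append an independent $\xi_i\sim N(0,I_m)$ to obtain $V_i=(G_i,\xi_i)$.
2. Draw a uniformly distributed orthogonal $D\times D$ matrix $O$ and set $B_i=OV_i$. We call $\mathcal B=(U_i,B_i,Y_i)_{i\le n}$ the *blinded sample*.
3. Fit a network $f_n(u,b)$ by any method that uses only $\mathcal B$ and independent randomness.

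The direction of variable $j$, the space of noise directions, and their joint span are
$$u_j=Oa_j,\qquad \mathcal N=O(\{0\}\times\mathbb R^m),\qquad \mathcal S_j=\mathbb Ru_j\oplus\mathcal N .$$
The test statistic is
$$\hat\lambda_j=u_j^\top M_nu_j,\qquad M_n=\frac1n\sum_{i=1}^n\nabla_bf_n(U_i,B_i)\,\nabla_bf_n(U_i,B_i)^\top . \tag{2}$$

For Gaussian features, $\hat\lambda_j$ is the empirical mean squared derivative of the fit with respect to $x_j$, multiplied by $\operatorname{Var}(X_j\mid X_{-j})$. Stochastic gradient descent with weight decay and an isotropically initialized, fully connected first layer is already rotation equivariant (Ng, 2004). For that method one may take $O=I$.

## 3. Finite-Sample Analysis

### 3.1 Distribution of the Test Statistic

Let $\mathcal F_j$ be the $\sigma$-field generated by the blinded sample, the randomness used in training, and $\mathcal S_j$.

**Theorem 3 (Exact null distribution).** *Under $H_j$ and conditionally on $\mathcal F_j$, the vector $u_j$ is uniform on the unit sphere of $\mathcal S_j$. Let $\mu_0\ge\dots\ge\mu_m$ be the eigenvalues of the quadratic form $M_n$ restricted to $\mathcal S_j$. Then the conditional law of $\hat\lambda_j$ is that of*
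$$\frac{\sum_{l=0}^m\mu_l\chi_l^2}{\sum_{l=0}^m\chi_l^2}, \tag{3}$$
*where the $\chi_l^2$ are independent chi-square variables with one degree of freedom.*

*Let $p_j$ be the probability that (3) is at least the observed $\hat\lambda_j$. Then*
$$\mathbb P(p_j\le\alpha\mid\mathcal F_j)\le\alpha\quad\text{for all }\alpha\in(0,1),$$
*with equality when $\mu_0>\mu_m$. The same holds with any $\mathcal F_j$-measurable symmetric matrix in place of $M_n$.*

The fit does not depend on $j$, so one fit gives all $d$ tests. Other variables may be relevant and strongly correlated with $X_j$.

### 3.2 Unknown Mean and Covariance

For Gaussian features no parameter needs to be known. Let $\mathbf X$ be the $n\times d$ design matrix, and suppose that its centered columns are almost surely linearly independent. Draw $m$ independent standard Gaussian columns, where $d+m<n$. Let $\mathcal V\subset\mathbb R^n$ be the span of all $D$ columns after centering.

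Let the columns of $\mathbf B/\sqrt n$ be a uniformly random orthonormal basis of $\mathcal V$. Use the rows of $\mathbf B$ as the network inputs. Write $r_j$ for the least squares residual of the $j$th column of $\mathbf X$ on the other columns and an intercept, and set
$$u_j=\frac{\mathbf B^\top r_j}{\sqrt n\,|r_j|},\qquad \mathcal N=\{w:\mathbf X^\top\mathbf Bw=0\},\qquad\mathcal S_j=\mathbb Ru_j\oplus\mathcal N.$$

**Theorem 4 (Exactness with unknown parameters).** *Suppose that $X_j$ given $X_{-j}$ is normal with an affine mean and a constant positive variance, both unknown. Then the conclusions of Theorem 3 hold for this construction.*

### 3.3 Computing and Bounding the $p$-Value

The $p$-value equals $\mathbb P(\sum_l(\mu_l-\hat\lambda_j)\chi_l^2\ge0)$, which is a one-dimensional integral (Imhof, 1961). With a single noise variable and $\mu_0>\mu_1$, it is
$$p_j=\frac2\pi\arccos\sqrt{\frac{\hat\lambda_j-\mu_1}{\mu_0-\mu_1}}.$$

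There is also a simple bound. Let $F_0(u,b)=\mathbb E[Y\mid U=u,B=b,O]$ be the regression function in the blinded coordinates, and let $\|\cdot\|_n$ be the empirical $L^2$ norm.

**Proposition 5 (Adaptation to the accuracy of the fit).** *Let $\hat\tau$ be the largest eigenvalue of $M_n$ restricted to $\mathcal N$. If $\hat\lambda_j>0$, then*
$$p_j\le(4\hat\tau/\hat\lambda_j)^{m/2}. \tag{4}$$
*Suppose that $F_0$ is differentiable in $b$, and let $\delta_n$ be the maximum of $\|\partial_w(f_n-F_0)\|_n$ over unit vectors $w\in\mathcal S_j$. Then $p_j\le\alpha$ whenever*
$$\|\partial_{u_j}F_0\|_n>(1+2\alpha^{-1/m})\,\delta_n .$$

For example, take $m\ge\log(d/\alpha)$ and test every variable at level $\alpha/d$. The familywise error is at most $\alpha$, and every variable with $\|\partial_{u_j}F_0\|_n>7\delta_n$ is found.

## 4. Asymptotic Analysis

### 4.1 Consistency

Accurate predictions need not imply accurate gradients. Smoothing the fitted network removes this difficulty. Let $Tf(u,b)=\mathbb Ef(u,(b+\gamma)/\sqrt2)$, where $\gamma\sim N(0,I_D)$. The *smoothed test* replaces $M_n$ by the second moment matrix of $\nabla_bTf_n$ under the known law of $(U,B)$. It is exact by Theorem 3.

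**Proposition 6 (Consistency).** *Fix $d$ and $m$. Let $P$ be nondegenerate Gaussian, or have an almost everywhere continuous density, and use the representation constructed for Proposition 2. Suppose that $\mathbb EY^2<\infty$, that $f_0$ is continuously differentiable, and that $\|f_n-F_0\|_{L^2}\to0$ in probability. If $\lambda_j>0$, the $p$-value of the smoothed test tends to zero in probability.*

Suitable least squares sigmoid sieves are $L^2$-consistent for every law with $\mathbb EY^2<\infty$ (Lugosi and Zeger, 1995). With such a fit, the test is exact and consistent without any bound on the norm of $f_0$.

### 4.2 Local Power

For the rest of this section, $X\sim N(0,\Sigma)$ with $\Sigma$ known, $d\to\infty$, and $n/d$ converges to a positive finite limit. The response is
$$Y=g(\theta^\top G)+\sigma\epsilon,\qquad G=\Sigma^{-1/2}X, \tag{5}$$
where $\epsilon\sim N(0,1)$ is independent of $X$, and $\theta$ is an unknown $d\times r$ matrix with orthonormal columns. The integer $r$, the noise level $\sigma>0$ and the Lipschitz function $g$ are fixed. We assume that $\mathbb E[\nabla g(Z)\nabla g(Z)^\top]\succ0$ for $Z\sim N(0,I_r)$, so that no index is redundant. This covers networks of any depth whose first-layer weights have rank $r$.

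The effect of variable $j$ is measured by
$$h=\sqrt d\,\theta^\top a_j\in\mathbb R^r,\qquad\text{so that}\qquad \lambda_j=\frac{(\Sigma^{-1})_{jj}}{d}\,h^\top\mathbb E[\nabla g\nabla g^\top]h .$$
The null hypothesis is $h=0$.

Let $\mathcal E_n$ be the span of the $r$ leading eigenvectors of $M_n$. Any other $r$-dimensional subspace computed from the blinded sample may also be used. Writing $\mathsf P$ for orthogonal projections, we define its *overlap* with the truth as
$$Q_n=(O\theta)^\top\mathsf P_{\mathcal E_n}(O\theta).$$
The law of $Q_n$ does not depend on $\theta$, because $O\theta$ is uniformly distributed.

The *studentized test* replaces $M_n$ by the projection onto $\mathsf P_{\mathcal S_j}\mathcal E_n$. It is exact by Theorem 3. When this projection has rank $r\le m$, the null law (3) is $\operatorname{Beta}(r/2,(m+1-r)/2)$. If $r=1$ and $M_n$ has rank one, it coincides with the test based on (2).

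Put $J(Q)=Q(I-Q)^{-1}$. Let $\beta_\alpha(c)$ be the power of the level-$\alpha$ chi-square test with $r$ degrees of freedom at noncentrality $c$.

**Theorem 7 (Local power).** *Let $m\to\infty$ with $m=o(d)$. On the event $Q_n\prec I$, the studentized test satisfies*
$$\mathbb P_\theta(p_j\le\alpha\mid Q_n)=\beta_\alpha\big(h^\top J(Q_n)h\big)+o(1).$$
*The error is uniform over training methods, values of $Q_n$, and $\theta$ with $h$ in a bounded set.*

Blinding does not reduce the overlap that can be attained.

**Proposition 8 (The noise variables are asymptotically free).** *Let $m\to\infty$ slowly enough. Take any estimator of an $r$-dimensional subspace of $\mathbb R^d$, and apply it to the responses and the first $d$ blinded coordinates. The resulting $Q_n$ has the same subsequential limit laws as the overlap of that estimator on $(G_i,Y_i)_{i\le n}$ with $\theta$ uniformly distributed.*

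### 4.3 Efficiency

We now compare with an arbitrary sequence of tests $\phi$ of $H_j$. Such a test may know $g$, $\sigma$ and $\Sigma$, and it may refit as often as it likes. We require only asymptotic level $\alpha$ within model (5):
$$\limsup_{d\to\infty}\ \sup_{\theta:\,h=0}\mathbb E_\theta\phi\le\alpha. \tag{6}$$
Running times below count arithmetic operations, random draws and calls to $\phi$.

The risk of a predictor $\tilde f$ is $\mathbb E(\tilde f(X)-f_0(X))^2$ at a new point $X$. Among functions of the projection of the inputs onto a subspace with overlap $Q$, the smallest risk is
$$\mathcal R(Q)=\mathbb Eg(Z)^2-\mathbb E[g(Z)g(Z')],$$
where $Z$ and $Z'$ are jointly Gaussian standard vectors with cross-covariance $Q$.

**Theorem 9 (A better test yields a better predictor).** *Suppose that $Q_n\to Q$ in probability, where $0\prec Q\prec I$. Let $\phi$ satisfy (6), and suppose that for some $c>0$,*
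$$\liminf_{d\to\infty}\ \inf_{\theta:\,h^\top J(Q)h=c}\mathbb E_\theta\phi>\beta_\alpha(c). \tag{7}$$
*Then there is a predictor $\tilde f$ such that*
$$\limsup_{d\to\infty}\ \sup_\theta\ \mathbb E_\theta(\tilde f(X)-f_0(X))^2<\mathcal R(Q).$$
*It uses one run of the training method, $2d^3$ calls to $\phi$, $\lceil\sqrt n\rceil$ additional observations, and polynomial further time.*

By Theorem 7, the right side of (7) is the limiting power of the studentized test. So if the network's leading directions are optimal for prediction, that test is asymptotically maximin on every ellipsoid in (7). If they are optimal among polynomial-time methods, it is maximin among polynomial-time tests.

For $g(z)=z$, optimally tuned ridge regression is asymptotically minimax over the sphere (Dicker, 2016). One linear unit trained with weight decay therefore gives an asymptotically maximin test for every variable. For nonlinear $g$ with $r=1$, Bayes-optimal risks and overlaps are computed by Barbier et al. (2019).

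In the single-index case, no premise about the fit is needed.

**Theorem 10 (Single-fit tests match every test).** *Let $r=1$, $h_0>0$ and $\delta\in(0,1)$. Let $\phi$ use $n$ observations and satisfy (6), and put*
$$\beta^*=\liminf_{d\to\infty}\ \inf_{\theta:\,|h|=h_0}\mathbb E_\theta\phi .$$
*There are a choice of $m$ and a polynomial-time method of training one unit such that the exact test of Theorem 3, applied to $\lceil(1+\delta)n\rceil$ observations, satisfies*
$$\liminf_{d\to\infty}\ \inf_{\theta:\,|h|=h_0}\mathbb P_\theta(p_j\le\alpha)\ge\beta^*-\delta .$$

The training method in Theorem 10 calls $\phi$ many times, so it is not a faster way to run $\phi$. The theorem shows that the class of single-fit tests loses no asymptotic power, even though its members are valid for every response model.

## 5. Conclusion

A hidden rotation of the inputs gives the gradient statistic an exact null law for any fitted network, and one fit serves all variables. With Gaussian features in the proportional regime, the power of the studentized test is governed by the matrix $Q(I-Q)^{-1}$. A competitor can exceed that power only by learning a better first layer. For non-Gaussian features we have proved exactness and consistency. The efficiency of the test then depends on the chosen representation and remains open.

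## Appendix A. Proofs

We use the following standard facts about $Z\sim N(0,I)$.

The Poincaré inequality states that $\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$. If $f$ is $L$-Lipschitz, then $f(Z)-\mathbb Ef(Z)$ is sub-Gaussian with variance proxy $L^2$.

A square-integrable $g$ has a Hermite expansion with symmetric coefficient tensors $g_l$, normalized so that $\mathbb Eg^2=\sum_l|g_l|^2$. If $Z'$ is standard normal and jointly Gaussian with $Z$, with symmetric cross-covariance $C$, then $\mathbb E[g(Z')\mid Z]$ has coefficients $C^{\otimes l}g_l$. For Lipschitz $g$ and symmetric $\Delta$,
$$\mathbb E[\nabla g^\top\Delta\nabla g]=\sum_{l\ge1}l\,\langle g_l,(\Delta\otimes I^{\otimes(l-1)})g_l\rangle. \tag{8}$$

**Proof of Proposition 2.** A Gaussian copula law is the law of the vector with coordinates $\psi_j((\Sigma^{1/2}G)_j)$, for suitable functions $\psi_j$. Then (1) holds with $a_j\propto\Sigma^{-1/2}e_j$.

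Now let $p$ be an almost everywhere continuous density. For each half-open dyadic cube $C$ of side at most one, let $w_C$ be the infimum of $p$ on $C$ minus its infimum on the parent of $C$. For cubes of side one, take the second term to be zero. Then $w_C\ge0$, and $\sum_Cw_C1_C(x)$ telescopes to $p(x)$ at every continuity point.

Let $U$ record the lower corner $c$ and the side $s$ of a cube drawn with probability $w_C\operatorname{vol}(C)$. Put $\Xi_j(U,G)=c_j+s\Phi(G_j)$, where $\Phi$ is the normal distribution function, and take $a_j=e_j$. ∎

**Proof of Theorem 3.** Let $S$ be the span of $a_j$ and the last $m$ coordinate axes. Let $R$ be an orthogonal map that fixes $S^\perp$ pointwise. Since $Rv-v\in S$, equation (1) shows that replacing $V_i$ by $RV_i$ does not change $X_{i,-j}$.

Under $H_j$, the law of $Y_i$ given $(U_i,V_i)$ depends only on $X_{i,-j}$. Also, $V_i$ is standard normal and independent of $U_i$. Hence $(U_i,RV_i,Y_i)_{i\le n}$ has the same law as $(U_i,V_i,Y_i)_{i\le n}$.

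The matrix $OR^{-1}$ is uniform and independent of these variables, and $(OR^{-1})(RV_i)=B_i$. Therefore
$$(\mathcal B,O)\overset d=(\mathcal B,OR^{-1}), \tag{9}$$
jointly with the training randomness.

Now take $R$ independent and uniform on the group of such maps. Replacing $O$ by $OR^{-1}$ leaves $\mathcal S_j=OS$ unchanged. It replaces $u_j$ by $OR^{-1}a_j$, which is uniform on the unit sphere of $\mathcal S_j$ given all the other variables. This proves the first claim.

A uniform unit vector is a normalized standard Gaussian vector. Expressing it in an eigenbasis of the restricted form gives (3). This law has no atoms when $\mu_0>\mu_m$. The claims about $p_j$ follow from the probability integral transform. ∎

**Proof of Theorem 4.** Condition on $\mathbf X_{-j}$ and the responses. Let $\mathcal L$ be the orthogonal complement of the constant vector and the columns of $\mathbf X_{-j}$. Its dimension is $n-d\ge m+1$.

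Under $H_j$, the vector $r_j$ and the projections of the noise columns onto $\mathcal L$ are independent, centered, isotropic Gaussian vectors in $\mathcal L$. Let $\mathcal T$ be their span. Their joint law is invariant under the orthogonal group of $\mathcal L$. Hence, given $\mathcal T$, the vector $r_j/|r_j|$ is uniform on the unit sphere of $\mathcal T$.

The space $\mathcal V$ is the orthogonal sum of $\mathcal T$ and the span of the centered columns of $\mathbf X_{-j}$. The matrix $\mathbf B$ is drawn using $\mathcal V$ alone. Further conditioning on $\mathbf B$ and the training randomness therefore preserves uniformity.

Finally, $\mathcal T$ is the orthogonal sum of $\mathbb Rr_j$ and $\{v\in\mathcal V:\mathbf X^\top v=0\}$. So the isometry $\mathbf B^\top/\sqrt n:\mathcal V\to\mathbb R^D$ maps $\mathcal T$ onto $\mathcal S_j$ and $r_j/|r_j|$ to $u_j$. The rest follows as in Theorem 3. ∎

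**Proof of Proposition 5.** Let $w$ be uniform on the unit sphere of $\mathcal S_j$, at angle $\vartheta\in[0,\pi/2]$ from the line $\mathbb Ru_j$. Since $M_n\succeq0$, the triangle inequality gives
$$(w^\top M_nw)^{1/2}\le\hat\lambda_j^{1/2}\cos\vartheta+\hat\tau^{1/2}\sin\vartheta.$$
If $w^\top M_nw\ge\hat\lambda_j$, it follows that
$$\tfrac12\sin^2\vartheta\le1-\cos\vartheta\le(\hat\tau/\hat\lambda_j)^{1/2}\sin\vartheta,$$
and so $\sin^2\vartheta\le4\hat\tau/\hat\lambda_j$.

The law of $\sin^2\vartheta$ is $\operatorname{Beta}(m/2,1/2)$. Its likelihood ratio with respect to $\operatorname{Beta}(m/2,1)$ is increasing, so its distribution function is at most $x^{m/2}$. This proves (4).

The function $F_0$ is constant along $\mathcal N$, so $\hat\tau\le\delta_n^2$. Also $\hat\lambda_j^{1/2}\ge\|\partial_{u_j}F_0\|_n-\delta_n$. Substituting these bounds in (4) gives the second claim. ∎

**Proof of Proposition 6.** Fix a unit vector $w$. Expand $f(u,\cdot)$ in orthonormal Hermite polynomials, with multi-indices $\iota$, in a basis whose first vector is $w$. Then
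$$\|\partial_wTf\|_{L^2}^2=\sum_\iota\iota_12^{-|\iota|}\,\mathbb Ef_\iota(U)^2.$$
This is at most $\|f\|_{L^2}^2$. It vanishes only if $f$ is almost everywhere constant along $w$.

In both representations, $F_0$ is continuously differentiable in $b$, and $\partial_{u_j}F_0$ equals $\partial_jf_0$ times a positive function. Thus $\|\partial_{u_j}TF_0\|_{L^2}$ is a positive constant, independent of $n$ and $O$.

For the smoothed test, $\hat\lambda_j^{1/2}$ converges in probability to this constant, while $\hat\tau\le\|f_n-F_0\|_{L^2}^2\to0$. The proof of (4) applies to any positive semidefinite matrix, so $p_j\to0$. ∎

**Proof of Theorem 7.** Choose an orthonormal basis of $\mathcal E_n$ without using $O$, and let $W$ be its image under $O^\top$. Put $A=\theta^\top W$, so that $Q_n=AA^\top$.

In model (5), identity (9) holds for every orthogonal $R$ that fixes the columns of $\theta$. Hence $W\overset d=RW$ for all such $R$. Given $A$ with $\|A\|<1$, we may therefore write
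$$W=\theta A+\mathsf Z(\mathsf Z^\top\mathsf Z)^{-1/2}(I-A^\top A)^{1/2},$$
where $\mathsf Z$ has $r$ independent $N(0,I_D-\theta\theta^\top)$ columns. This matrix has the same column span as
$$\mathsf Z+\theta A(I-A^\top A)^{-1/2}(\mathsf Z^\top\mathsf Z)^{1/2}.$$

The rows of the last matrix along the noise axes are independent $N(0,I_r)$ vectors $z_1,\dots,z_m$. Its row along $a_j$ is
$$z_0=\mathsf Z^\top a_j+(\mathsf Z^\top\mathsf Z/d)^{1/2}\mu,\qquad \mu=(I-A^\top A)^{-1/2}A^\top h.$$
Here $|\mu|^2=h^\top J(Q_n)h$.

The studentized statistic is $z_0^\top(\sum_{l=0}^mz_lz_l^\top)^{-1}z_0$. This equals $x/(1+x)$, where $x=z_0^\top(\sum_{l=1}^mz_lz_l^\top)^{-1}z_0$. The test therefore rejects when $mx$ exceeds a threshold that tends to the $1-\alpha$ quantile of $\chi_r^2$.

Both $m^{-1}\sum_{l=1}^mz_lz_l^\top$ and $\mathsf Z^\top\mathsf Z/d$ tend to $I_r$ in probability. Also $\mathsf Z^\top a_j\sim N(0,(1-|h|^2/d)I_r)$. Along any sequence with $|\mu|^2\to c\in[0,\infty]$, the rejection probability thus tends to $\beta_\alpha(c)$. Uniformity follows by passing to subsequences. ∎

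**Proof of Proposition 8.** First fix $m$. Write the top $d\times r$ block of $O\theta$ in polar form as $\theta'C$. Then $\theta'$ is uniform and independent of $C$, and $0\preceq C\preceq I$. The quantity $s^2=\operatorname{tr}(I-C^2)$ has mean $mr/D$.

Condition on $O$. Let $B'$ denote the first $d$ blinded coordinates and put $Z=\theta'^\top B'$. Then
$$Y=g\big(CZ+(I-C^2)^{1/2}Z'\big)+\sigma\epsilon=\bar g(Z)+\zeta+\sigma\epsilon,$$
where $Z'$ is an independent standard normal vector and $\bar g(Z)=\mathbb E[Y\mid Z]$. Given $Z$, the variable $\zeta$ is centered and sub-Gaussian with variance proxy $L^2s^2$, where $L$ is the Lipschitz constant of $g$.

The Kullback–Leibler divergence of the law of $(B',Y)$ from model (5) with parameter $\theta'$ equals
$$\frac{\|\bar g-g\|_{L^2}^2}{2\sigma^2}+\mathbb E\,\mathrm{KL}\big(\zeta+\sigma\epsilon\,\|\,\sigma\epsilon\big),$$
where the inner divergence is conditional on $Z$.

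With $\zeta'$ a conditionally independent copy of $\zeta$, the inner divergence is at most
$$\log\mathbb E[e^{\zeta\zeta'/\sigma^2}\mid Z]\le-\tfrac12\log(1-L^4s^4/\sigma^4)=O(s^4)$$
as $s\to0$. For the first term,
$$\|\bar g-g\|_{L^2}^2=\sum_l|(I-C^{\otimes l})g_l|^2\le\sum_l\min(1,ls^2)^2|g_l|^2=o(s^2).$$
The last step is dominated convergence, since $\sum_ll|g_l|^2<\infty$.

As $ns^2=O_P(1)$, the total variation distance between the two sample laws tends to zero, jointly with $\theta'$. By a diagonal argument, this remains true when $m\to\infty$ slowly enough.

Finally, a subspace of $\mathbb R^d$ that has overlap $Q'$ with $\theta'$ has overlap $CQ'C=Q'+o_P(1)$ with $O\theta$. ∎

The efficiency theorems rest on two lemmas about an arbitrary test $\phi$, which we view as a function of $\mathcal D=(G_i,Y_i)_{i\le n}$.

The matrices with a given effect $h$ are
$$\theta=d^{-1/2}a_jh^\top+\mathsf V(I-hh^\top/d)^{1/2}, \tag{10}$$
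where $\mathsf V$ is an orthonormal $r$-frame in $a_j^\perp\subset\mathbb R^d$. Let $\pi(h)$ be the average of $\mathbb E_\theta\phi$ over uniform $\mathsf V$.

In the next lemma, $h$ is a free variable, unrelated to the matrix $\theta$ that generates $\mathcal D$. Put
$$v_h=\theta h+(I-\theta\theta^\top)\gamma,$$
where $\gamma\sim N(0,I_d)$ is independent of everything else.

**Lemma 11 (Every test uses boundedly many directions).** *For $\eta,H>0$ there are an integer $k$ and a polynomial-time algorithm, making $2d^3$ calls to $\phi$, that computes a $k$-dimensional subspace $\mathcal E'$ from $\mathcal D$ with the following property. There is a function $\bar F:\mathcal E'\to[0,1]$, determined by $\mathcal D$ and $\mathcal E'$, such that*
$$\limsup_{d\to\infty}\ \sup_\theta\ \sup_{|h|\le H}\big|\pi(h)-\mathbb E_\theta\bar F(\mathsf P_{\mathcal E'}v_h)\big|\le\eta .$$

**Proof.** *Step 1: continuity of the power.* Let $|h|,|h'|\le\sqrt d/2$, and use the same $\mathsf V$ in (10). The corresponding matrices satisfy $\|\theta-\theta'\|_F\le2|h-h'|/\sqrt d$. The divergence between their sample laws is at most $nL^2\|\theta-\theta'\|_F^2/(2\sigma^2)$. Pinsker's inequality and $n=O(d)$ give
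$$|\pi(h)-\pi(h')|\le C|h-h'|. \tag{11}$$

*Step 2: the test as a function of a direction.* For $v\ne0$, let $R_v$ be uniform among orthogonal matrices that map $v/|v|$ to $a_j$. Let $F(v)$ be the probability, given $\mathcal D$, that $\phi$ rejects on $(R_vG_i,Y_i)_{i\le n}$.

That sample follows (5) with parameter $R_v\theta$, which is uniform among the matrices with effect $\sqrt d\,\theta^\top v/|v|$. Therefore
$$\mathbb E_\theta F(v)=\pi\big(\sqrt d\,\theta^\top v/|v|\big). \tag{12}$$

For $s\in(0,1)$, put $\tilde F(v)=\mathbb E_{\gamma'}F(\sqrt{1-s^2}\,v+s\gamma')$, where $\gamma'$ is standard normal. The vector $w=\sqrt{1-s^2}\,v_h+s\gamma'$ satisfies $|w|^2/d\to1$ in probability and $\theta^\top w\sim N(\sqrt{1-s^2}\,h,s^2I_r)$. By (11) and (12),
$$|\mathbb E_\theta\tilde F(v_h)-\pi(h)|\le C(s^2H+s\sqrt r)+o(1),$$
uniformly in $\theta$ and $|h|\le H$. Fix $s$ so that the first term on the right is at most $\eta/2$.

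*Step 3: the subspace.* Differentiating the Gaussian density gives
$$\nabla\tilde F(v)=\frac{\sqrt{1-s^2}}{s}\,\mathbb E_{\gamma'}\big[\gamma'F(\sqrt{1-s^2}\,v+s\gamma')\big],$$
so $|\nabla\tilde F|\le1/s$. For $V\sim N(0,I_d)$, the matrix $\Gamma=\mathbb E_V[\nabla\tilde F(V)\nabla\tilde F(V)^\top]$ therefore has trace at most $s^{-2}$.

Draw independent standard normal vectors $V,\gamma_1,\gamma_2$. For $l=1,2$, let $\phi_l$ be the outcome of an independent run of the rotated test at $\sqrt{1-s^2}\,V+s\gamma_l$. Then
$$(1-s^2)s^{-2}\phi_1\phi_2\,\gamma_1\gamma_2^\top$$
has mean $\Gamma$ given $\mathcal D$. Its expected squared Frobenius norm is at most $d^2s^{-4}$.

Let $\hat\Gamma$ be the symmetrized average of $d^3$ such copies, and let $\mathcal E'$ be its leading $k$-dimensional eigenspace. We have $\mathbb E\|\hat\Gamma-\Gamma\|_F^2\le1/(ds^4)$. By Weyl's inequality, with probability tending to one,
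$$w^\top\Gamma w\le\frac{2}{ks^2}\quad\text{for all unit }w\perp\mathcal E'. \tag{13}$$

*Step 4: the other directions do not matter.* Condition on $\mathcal D$ and $\mathcal E'$, and assume (13). Define
$$\bar F(v)=\mathbb E[\tilde F(V)\mid\mathsf P_{\mathcal E'}V=v],\qquad \Delta(h)=\mathbb E_\gamma\big[\tilde F(v_h)-\bar F(\mathsf P_{\mathcal E'}v_h)\big].$$
The law of $v_h$ is that of $V$ given $\theta^\top V=h$.

Let $\mathcal E^+$ be the sum of $\mathcal E'$ and the column span of $\theta$. Jensen's inequality, followed by the Poincaré inequality in the at most $r$ directions of $\mathcal E^+\ominus\mathcal E'$, gives
$$\mathbb E\Delta(\theta^\top V)^2\le\mathbb E\operatorname{Var}\big(\mathbb E[\tilde F(V)\mid\mathsf P_{\mathcal E^+}V]\,\big|\,\mathsf P_{\mathcal E'}V\big)\le\frac{2r}{ks^2}.$$

The function $\Delta$ is $(2/s)$-Lipschitz on $\mathbb R^r$. If $|\Delta(h)|>\eta/2$ for some $|h|\le H$, then $|\Delta|>\eta/4$ on the ball of radius $\eta s/8$ around $h$. This contradicts the last display once $k$ is large in terms of $r,s,\eta,H$. Combining this with Step 2 proves the lemma. ∎

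**Lemma 12 (Power implies overlap).** *Let $0\prec Q\prec I$, and let $\phi$ satisfy (6) and (7). There are $t,\eta,H>0$ such that the overlap $Q'=\theta^\top\mathsf P_{\mathcal E'}\theta$ of the subspace in Lemma 11 satisfies*
$$\liminf_{d\to\infty}\ \inf_\theta\ \mathbb P_\theta(Q'\not\preceq Q+tI)\ge\eta .$$

**Proof.** Write $J=J(Q)$. Choose $H$ so that the ellipsoid $h^\top Jh=c$ lies in the ball of radius $H$. Choose $\eta$ so that $\beta_{\alpha+\eta}(c)+3\eta$ is at most the left side of (7).

Next choose $t$ with $Q+tI\prec I$, and put $J_t=J(Q+tI)$. Take $t$ so small that $N(J_t^{1/2}h,I_r)$ and $N(J^{1/2}h,I_r)$ are within $\eta$ in total variation for $|h|\le H$.

Fix $\theta$ and condition on $\mathcal D$ and $\mathcal E'$. Let $W$ be an orthonormal basis of $\mathcal E'$, and put $A=\theta^\top W$. Then $W^\top v_h\sim N(A^\top h,I-A^\top A)$. On the event $\Omega=\{Q'\preceq Q+tI\}$, observing this vector is equivalent to observing $N(Kh,I_k)$, where
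$$K=(I-A^\top A)^{-1/2}A^\top,\qquad K^\top K=J(Q')\preceq J_t .$$

The matrix $KJ_t^{-1/2}$ is a contraction. Applying it to an observation from $N(J_t^{1/2}h,I_r)$ and adding independent Gaussian noise produces $N(Kh,I_k)$. Hence
$$h\mapsto\mathbb E_\theta[1_\Omega\bar F(\mathsf P_{\mathcal E'}v_h)]$$
is the power function of a randomized test in the model $N(J_t^{1/2}h,I_r)$.

Apply that test in the model $N(J^{1/2}h,I_r)$. By Lemma 11, its level is at most $\alpha+\eta+o(1)$. Its power at every point of the ellipsoid is at least
$$\beta_{\alpha+\eta}(c)+\eta-\mathbb P_\theta(\Omega^c)-o(1).$$

The chi-square test is the Neyman–Pearson test against the uniform mixture of means on a sphere, and its power is constant on that sphere. So the displayed quantity cannot exceed $\beta_{\alpha+\eta}(c)+o(1)$. All error terms are uniform in $\theta$, and the claim follows. ∎

**Proof of Theorem 9.** We first show that $\mathcal R$ is strictly decreasing. The Hermite expansion gives
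$$\mathcal R(Q)=\sum_l\big(|g_l|^2-\langle g_l,Q^{\otimes l}g_l\rangle\big),$$
so $\mathcal R$ is bounded and continuous.

Let $q_0$ be half the smallest eigenvalue of $Q$. Suppose that $q_0I\preceq Q_1\preceq Q_1+\Delta\preceq I$. All terms in the expansion of $(Q_1+\Delta)^{\otimes l}$ are positive semidefinite. Keeping those that are linear in $\Delta$ gives
$$\mathcal R(Q_1)-\mathcal R(Q_1+\Delta)\ge\sum_{l\ge1}lq_0^{l-1}\langle g_l,(\Delta\otimes I^{\otimes(l-1)})g_l\rangle\ge c_0\operatorname{tr}\Delta \tag{14}$$
for some $c_0>0$. Indeed, the middle expression is linear in $\Delta$. By (8) and $\mathbb E[\nabla g\nabla g^\top]\succ0$, it is positive for every nonzero $\Delta\succeq0$.

Run the training method and the algorithm of Lemma 12 on the same sample. Put
$$\mathcal E''=\mathcal E'+\mathsf P_{\mathbb R^d}O^\top\mathcal E_n,$$
and let $Q''$ be its overlap with $\theta$. Clearly $Q''\succeq Q'$. Also $Q''\succeq Q_n$, because $O^\top\mathcal E_n$ lies in the sum of $\mathcal E''$ and the noise axes, and those axes are orthogonal to both $\mathcal E''$ and $\theta$.

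When $Q'\not\preceq Q+tI$, we have $\operatorname{tr}(Q''-Q_n)\ge t-\|Q_n-Q\|$. Lemma 12 and (14) now give
$$\limsup_{d\to\infty}\ \sup_\theta\ \mathbb E_\theta\mathcal R(Q'')\le\mathcal R(Q)-c_0t\eta .$$

Choose $l_0$ with $\sum_{l>l_0}|g_l|^2<c_0t\eta/2$. The space $\mathcal E''$ has dimension at most $k+r$. There are therefore boundedly many orthonormal Hermite polynomials of degree at most $l_0$ in $\mathsf P_{\mathcal E''}G$. Estimate their inner products with $Y$ by sample means over the additional observations. The resulting polynomial has conditional risk at most
$$\mathcal R(Q'')+c_0t\eta/2+O(n^{-1/2}),$$
which proves the theorem. ∎

Lemma 12 finds a good subspace with probability bounded away from zero. For Theorem 10, this probability must be raised close to one without using several independent samples. The next lemma does this.

**Lemma 13 (Amplification).** *Fix $c,\delta,\eta\in(0,1)$. There is a constant $C$ such that the following holds for all large $n$. Given a law $\nu_0$, there is a randomized procedure that turns $\lceil(1+\delta)n\rceil$ observations into $n$ observations, or fails, by deleting observations and inserting draws from $\nu_0$.*

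*Suppose that $\nu\le n\nu_0$ on a set $\mathcal Z$, and that $\mathcal A\subset\mathcal Z^n$ satisfies $\nu^n(\mathcal A)\ge c$. Then, with probability at least $1-\eta$ over a sample from $\nu$, the procedure outputs a point of $\mathcal A$ with conditional probability at least $n^{-C}$.*

**Proof.** Put $\omega=\delta\eta/8$, and extend the sample to an infinite independent stream. The procedure fills $n$ slots in turn. With probability $1/n$, it fills a slot by a draw from $\nu_0$. Otherwise it reads unused observations, accepting each with probability $1/(1+\omega)$, until one is accepted. A run counts as a failure if it reads more than $(1+\delta)n$ observations.

We compare it with a guided procedure, used only in this proof. Let $\ell_i$ be the $\nu$-density of slot $i$, given the earlier slots, under $\nu^n(\cdot\mid\mathcal A)$. Put $\bar\ell_i=\min(\ell_i,1+\omega)$. The guided procedure inserts a point according to the sub-probability measure $(\ell_i-\bar\ell_i)\,d\nu$. If it does not insert, it accepts each observation $z$ that it reads with probability $\bar\ell_i(z)/(1+\omega)$.

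Its output has law $\nu^n(\cdot\mid\mathcal A)$. Given the past, the expected number of observations read in each slot is $1+\omega$.

Let $\kappa(x)=x\log x-x+1$. By the chain rule for relative entropy, under the guided procedure,
$$\mathbb E\sum_i\int\kappa(\ell_i)\,d\nu=-\log\nu^n(\mathcal A)\le\log(1/c). \tag{15}$$

Now consider the joint laws of the stream and all decisions under the two procedures. Slot $i$ contributes at most
$$\int(\ell_i-\bar\ell_i)\log(n^2\ell_i)\,d\nu+\frac2n+\frac{1+\omega}{\omega}\int(\bar\ell_i-1)^2\,d\nu$$
to the divergence of the guided law from the unguided law. The first two terms cover the insertion step. The last bounds the divergence of each acceptance decision by its chi-square divergence.

Both $(x-1-\omega)_+(1+\log x)$ and $(\min(x,1+\omega)-1)^2$ are at most $C_\omega\kappa(x)$. By (15), there is a constant $C_1$ such that the total divergence is at most $C_1\log n$, and the number $I$ of guided insertions has mean at most $C_1$.

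The number $N$ of observations read by the guided procedure satisfies $N-n+I\ge0$. Markov's inequality gives, for large $n$,
$$\mathbb P(N>(1+\delta)n)\le\frac{\omega n+C_1}{\delta n}\le\frac\eta4 .$$

The stream has the same law under both procedures, so the total divergence is the mean of the conditional divergence given the stream. Two more applications of Markov's inequality show that, with probability at least $1-\eta$, the stream has both of these properties:

- The guided procedure reaches $\mathcal A$ without failing, with conditional probability at least $1/2$.
- The conditional divergence is at most $2C_1\eta^{-1}\log n$.

For such a stream, let $p$ be the conditional success probability of the unguided procedure. The data processing inequality gives
$$\tfrac12\log(1/p)\le2C_1\eta^{-1}\log n+\log2,$$
as required. ∎

**Proof of Theorem 10.** If $\beta^*\le\alpha$, use a linear unit with a fixed weight vector. Its $p$-value is uniform for every $\theta$. Otherwise, choose $q\in(0,1)$ with
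$$\beta^*-\delta/2<\beta_\alpha(h_0^2J(q))<\beta^* .$$

Apply Lemma 12 with $Q=q$, and draw a uniform unit vector $w$ in the resulting subspace. That subspace has fixed dimension. Hence there is $c>0$ such that, for large $d$ and every $\theta$,
$$(w^\top\theta)^2>q+t/2 \tag{16}$$
with probability at least $3c$.

Let $\mathcal A$ be the set of samples for which all $|Y_i|\le n^{1/3}$ and (16) has conditional probability at least $c$. For large $d$, this set has probability at least $c$.

Let $\nu$ be the law of $(G,Y)$. Let $\nu_0$ be the product of $N(0,I_d)$ and the standard Cauchy law. Then $d\nu/d\nu_0\le\sqrt{\pi/2}\,(1+y^2)/\sigma$, which is at most $n$ when $|y|\le n^{1/3}$ and $n$ is large.

Apply Lemma 13 to the first $\lceil(1+\delta/2)n\rceil$ observations, with failure probability $\delta/2$. Run its procedure $\lceil n^{C+1}\rceil$ times, and compute a vector $w$ from each output. With probability at least $1-\delta/2-o(1)$, some candidate satisfies (16).

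We select a candidate using the remaining observations. Since $g$ is not constant, $g_l\ne0$ for some $l\ge1$. For the normalized Hermite polynomial $\mathrm{He}_l$,
$$\mathbb E_\theta[Y\,\mathrm{He}_l(w^\top G)]=g_l\,(w^\top\theta)^l .$$
Every moment of $Y\,\mathrm{He}_l(w^\top G)$ is bounded uniformly in $w$ and $\theta$. A sufficiently high moment bound and a union bound show that the sample means converge uniformly over the polynomially many candidates. The candidate with the largest absolute sample mean thus has overlap at least $q+t/4$ with probability at least $1-\delta/2-o(1)$.

Apply this whole estimator to the first $d$ blinded coordinates. Let $f_n$ be the linear unit with the selected weight vector. By Proposition 8, if $m\to\infty$ slowly enough,
$$\liminf_{d\to\infty}\mathbb P(Q_n\ge q)\ge1-\delta/2.$$

The matrix $M_n$ has rank one, so the test based on (2) is the studentized test. Theorem 7 gives its conditional power when $Q_n<1$. When $Q_n=1$ and $h\ne0$, we have $\mathsf P_{\mathcal S_j}\mathcal E_n=\mathbb Ru_j$, so $p_j=0$. The limiting power is therefore at least
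$$(1-\delta/2)\,\beta_\alpha(h_0^2J(q))\ge\beta^*-\delta .\qquad ∎$$
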